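# A Short Convergence Proof for a Generalized Minor Component Extraction Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The generalized Douglas minor component (GDM) algorithm of Li *et al.* extracts the minor generalized eigenvector of a symmetric positive definite pencil $(R_y,R_x)$ without normalizing the weight vector. Its existing analysis treats the direction and the length of that vector separately. In this paper, one Pythagorean inequality yields both an invariant ball and a decreasing scalar quotient, and convergence follows from these two facts. The deterministic iteration is shown to converge to a normalized minor eigenvector if the smallest generalized eigenvalue is simple, the learning rate satisfies $0<\eta\lambda_1\le0.2$, and the initial vector has a nonzero minor projection and $R_x$-norm at most $\sqrt2$. This contains the original theorem, in which the initial norm is at most one. Sequential extraction with exact deflation is obtained as a consequence.

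**INDEX TERMS** Generalized minor component analysis, deterministic discrete-time method, Lyapunov function, self-stabilizing property.

## I. INTRODUCTION

The generalized minor component (GMC) of two signals is the eigenvector belonging to the smallest generalized eigenvalue of their autocorrelation matrices. Generalized eigenvectors arise in classification [2] and beamforming [3], and Hebbian rules estimate them online. For a single autocorrelation matrix, Douglas, Kung and Amari [4] introduced a minor subspace rule that needs no renormalization. Li *et al.* [1] extended it to matrix pencils. The main result of [1] (Theorems 2–6, collected in Remarks 1 and 2) is that this GDM algorithm converges to a normalized GMC if $\eta\lambda_1\le0.2$ and the initial vector has $R_x$-norm at most one and a nonzero minor projection.

The analysis in [1] uses the deterministic discrete-time (DDT) method, which was developed by Zufiria [5] and Yi *et al.* [6] and applied to minor components in [7], [8]. It bounds the norm from above and below, contracts the ratios of the coordinates, and then treats the surviving coordinate by a Cauchy sequence argument. Three of these steps need further work:

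- The upper bound is checked only for a step that starts in the unit ball, which the iterates may leave.
- The contraction needs a uniform lower bound on the norm, whereas the bound obtained decays to zero.
- The last step assumes that the other coordinates vanish after finitely many iterations.

To the best of our knowledge, no shorter proof of this theorem has been reported. The general tools used below are familiar. Inductive norm bounds for Oja's rule appear in [6], [9], and a potential depending only on the angle to the target is used in [10]. Lyapunov functions have been applied to continuous-time minor component systems [11] and to constant-step rank-one factorization [12].

The contribution of this paper is the observation that the quotient

$$V(w)=\frac{1+w^TR_xw}{|v_n^TR_xw|},$$

where $v_n$ is the normalized GMC, is nonincreasing along the GDM iteration under the above conditions. Its monotonicity keeps the weight vector away from zero, and its decrement controls the errors in length and direction together. Hence no separate lower bound, coordinate ratio, limiting scalar recursion or Cauchy estimate is needed. The only outside fact used is the diagonalization of the pencil.

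Section II fixes the notation, and Section III writes the algorithm in coordinates. Sections IV and V contain the whole proof. Section VI treats several GMCs, Section VII gives two examples concerning the hypotheses, and Section VIII concludes.

## II. PRELIMINARIES

### A. NOTATION

| Symbol | Meaning |
|---|---|
| $R_x,\ R_y$ | Symmetric positive definite $n\times n$ matrices, $n\ge2$ |
| $\eta$ | Constant positive learning rate |
| $\lVert w\rVert$ | Euclidean norm |
| $\lVert w\rVert_{R_x}$ | The norm $\sqrt{w^TR_xw}$ |
| $f,\ f^+$ | Values of a quantity $f$ at steps $k$ and $k+1$ |

### B. THE GENERALIZED EIGENVALUE PROBLEM

By the spectral theorem for $R_x^{-1/2}R_yR_x^{-1/2}$, there are numbers $\lambda_1\ge\cdots\ge\lambda_n>0$ and a basis $v_1,\dots,v_n$ such that

$$R_yv_i=\lambda_iR_xv_i,\qquad v_i^TR_xv_j=\delta_{ij}.\tag{1}$$

In [1] all the eigenvalues are distinct. For a single GMC, only $\lambda_{n-1}>\lambda_n$ will be required.

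## III. THE GENERALIZED MINOR COMPONENT EXTRACTION ALGORITHM

The DDT system of the GDM algorithm [1, Eq. (7)] is

$$w_{k+1}=w_k+\eta\left[(w_k^TR_yw_k)\,w_k-(w_k^TR_xw_k)^2R_x^{-1}R_yw_k\right].\tag{2}$$

As in [1], expand $w_k=\sum_iz_iv_i$, where $z_i=v_i^TR_xw_k$. Put $a_i=\eta\lambda_i$ and

$$s=\sum_iz_i^2=\|w_k\|_{R_x}^2,\qquad q=\sum_ia_iz_i^2,\qquad g=q-a_ns=\sum_i(a_i-a_n)z_i^2.\tag{3}$$

Then (2) becomes

$$z_i^+=(1+q-a_is^2)\,z_i,\tag{4}$$

and the definitions give

$$0\le g\le q,\qquad a_ns\le q\le a_1s.\tag{5}$$

## IV. SELF-STABILIZING ANALYSIS

In this section, we derive the basic inequality and use it to confine the weight vector. Let $A=\operatorname{diag}(a_1,\dots,a_n)$. For $z\ne0$, split (4) as

$$z^+=\big(1+q(1-s)\big)z-s^2\Big(Az-\frac qs\,z\Big).$$

The vector $(q/s)z$ is the orthogonal projection of $Az$ onto the line through $z$. Therefore the two terms above are orthogonal, and

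$$\Big\|Az-\frac qs\,z\Big\|^2\le\|Az-a_nz\|^2=\sum_i(a_i-a_n)^2z_i^2\le a_1g.$$

The Pythagorean theorem now gives

$$s^+\le s+2qs(1-s)+q^2s(1-s)^2+a_1gs^4,\tag{6}$$

which also holds for $z=0$.

***Theorem 1:*** If $\eta\lambda_1\le1/5$ and $s\le2$, then $s^+\le2$, and every factor $1+q-a_is^2$ in (4) is positive.

*Proof:* By (5),

$$qs\le a_1s^2\le4/5,\tag{7}$$

so the factors are positive. Again by (5), the last two terms of (6) sum to at most

$$a_1qs^2\left[(1-s)^2+s^2\right]\le5a_1qs^2\le qs^2.$$

Hence $s^+\le s+qs(2-s)\le2$. ∎

## V. CONVERGENCE ANALYSIS

In this section, a second use of (6) proves the main theorem.

***Theorem 2:*** Suppose that $\lambda_{n-1}>\lambda_n$, $\eta\lambda_1\le1/5$, $\|w_0\|_{R_x}\le\sqrt2$ and $v_n^TR_xw_0\ne0$. Then the iterates of (2) satisfy

$$\lim_{k\to\infty}w_k=\operatorname{sign}(v_n^TR_xw_0)\,v_n.$$

*Proof:* Replacing $v_n$ by $-v_n$ if necessary, assume that $z_n>0$ initially. By Theorem 1, $s\le2$ and $z_n>0$ at every step. Define

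$$V=\frac{1+s}{z_n}.$$

Since $a_ns=q-g$, equation (4) gives $z_n^+=mz_n$ with $m=1+q(1-s)+gs$. Using (6) and then (7),

$$
\begin{aligned}
z_n^+(V-V^+)&=m(1+s)-(1+s^+)\\
&=q(1-s^2)+gs(1+s)-(s^+-s)\\
&\ge q(1-qs)(1-s)^2+gs\,(1+s-a_1s^3)\\
&\ge\tfrac15\,q(1-s)^2+gs.
\end{aligned}
$$

Because $q\ge a_ns$ and $0<z_n^+\le\sqrt2$, it follows that

$$V-V^+\ge\frac s{\sqrt2}\left[\frac{a_n}5(1-s)^2+g\right]\ge0.\tag{8}$$

Thus $V$ is positive and nonincreasing, so $V-V^+\to0$. Moreover, $s\ge z_n^2\ge V^{-2}\ge V_0^{-2}$, where $V_0$ is the initial value of $V$. Hence (8) forces $s\to1$ and $g\to0$. Since $a_i>a_n$ for $i<n$, the second limit gives $z_i\to0$ for these $i$. The first then gives $z_n\to1$. ∎

This completes the proof of the main result of [1]. The following remarks explain the choice of $V$ and record some by-products.

*Remark 1:* Let $\rho$ be the length of $z$ and $\varphi$ its angle with the $n$th coordinate axis. Then $V=(\rho+1/\rho)/\cos\varphi$, which is smallest exactly when $\rho=1$ and $\varphi=0$. The expression is classical in geometry: $V/2$ is the hyperbolic cosine of the distance from $z$ to $(0,\dots,0,1)$ in the Poincaré half-space.

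*Remark 2:* The auxiliary norm bounds stated in [1] also follow from (6). Assume in addition that $\|w_0\|_{R_x}\le1$, and put $S=1+2a_1\le1.4$. If $s\le S$, then $s[(1-s)^2+s^2]<4$ and $2qs<1$. By (5) and (6),

$$s^+\le s+qs\,[2(1-s)+4a_1]=s+2qs(S-s)\le S.$$

Thus $\|w_k\|_{R_x}\le\sqrt S<1+\eta\lambda_1$ for all $k$. Every factor in (4) then exceeds $c=1-a_1(1+a_1)^4>0$, so $\|w_k\|_{R_x}>c^k\|w_0\|_{R_x}$ for $k\ge1$. The ratio of consecutive norms tends to one by Theorem 2.

*Remark 3:* Under the hypotheses of Theorem 2, inequality (8) also gives a geometric rate. Keep the sign convention of the proof, and let $\mu=\min(a_n,a_{n-1}-a_n)$ and $t=s-z_n^2\le2$. Then $g\ge\mu t$. Since $|1-z_n|\le|1-z_n^2|=|1-s+t|$,

$$\|w_k-v_n\|_{R_x}^2=z_n(V-2)=t+(1-z_n)^2\le2(1-s)^2+5t.$$

The bracket in (8) is therefore at least $\mu z_n(V-2)/10$. As $sz_n\ge V_0^{-3}$ and $10\sqrt2<15$, we obtain

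$$\|w_k-v_n\|_{R_x}^2\le\sqrt2\,(V_0-2)\left(1-\frac{\mu}{15V_0^3}\right)^k.$$

## VI. MULTIPLE GENERALIZED MINOR COMPONENT EXTRACTION

In this section, $p$ components are extracted one after another, $2\le p\le n$, by the deflation of [1, Sec. VI]. Fix $\tau>\lambda_1$. Stage $j$ generates vectors $w_{j,k}$ by running (2) with $R_y$ replaced by $R_y+M_j$, where

$$M_j=\tau\sum_{i<j}\frac{R_xu_iu_i^TR_x}{u_i^TR_xu_i}\tag{9}$$

and $u_i$ is the limit of stage $i$.

***Theorem 3:*** Suppose that the eigenvalues are distinct and $\eta(\lambda_1+\tau)\le1/5$. If $\|w_{j,0}\|_{R_x}\le\sqrt2$ and $v_{n-j+1}^TR_xw_{j,0}\ne0$ for $j=1,\dots,p$, then $w_{j,k}\to\pm v_{n-j+1}$ for each $j$.

*Proof:* Use induction on $j$. If $u_i=\pm v_{n-i+1}$ for $i<j$, then (1) and (9) show that the pencil $(R_y+M_j,R_x)$ has the same eigenvectors as $(R_y,R_x)$, with the $j-1$ smallest eigenvalues raised by $\tau$. Its smallest eigenvalue is therefore $\lambda_{n-j+1}$, which is simple, and its largest is at most $\lambda_1+\tau$. Theorem 2 applies. ∎

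*Remark 4:* The condition on $\eta$ is implied by the condition $\eta[\lambda_1+(p-1)\tau]\le0.2$ of [1, Theorem 7]. That statement lists no bound on the initial norm, and its notation also allows the limits $u_i$ in (9) to be replaced by the current iterates $w_{i,k}$. Theorem 3 covers neither reading, and the next section shows that both are false in general.

## VII. EXAMPLES

Both examples are exact, and neither is used in the proofs above.

### A. EXAMPLE 1: A LARGE INITIAL VECTOR

Let $w_0=bv_n$ with $a_nb^2(b^2-1)\ge3$. One step multiplies $b$ by $1-a_nb^2(b^2-1)\le-2$. The condition on $b$ persists, so the iterates diverge. Some bound on the initial norm is thus necessary for every $\eta>0$.

### B. EXAMPLE 2: DEFLATION BY CURRENT ITERATES

Let $R_x=I$, $R_y=\operatorname{diag}(2,1)$, $\tau=3$, $\eta=1/25$ and $w_{1,0}=(1/2,1/2)^T$. By Theorems 1 and 2, $w_{1,k}=(x_k,y_k)^T$ has positive entries and tends to $(0,1)^T$. By (4), $x_{k+1}/x_k\to1-\eta$.

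Update $w_{2,k}=(\alpha_k,\beta_k)^T$ using the matrix $R_y+3w_{1,k}w_{1,k}^T/\|w_{1,k}\|^2$, which has eigenvalues in $(0,5]$ and tends to $\operatorname{diag}(2,4)$. Take $w_{2,0}$ on the segment from $(1,0)^T$ to $(0,1)^T$. Theorem 1, applied at each step, shows that $w_{2,k}$ is multiplied by a positive definite matrix. Its off-diagonal entries equal $-c_k$, where

$$c_k=3\eta\,\|w_{2,k}\|^4\frac{x_ky_k}{x_k^2+y_k^2}>0.$$

Hence the open quadrants $\{\alpha>0>\beta\}$ and $\{\alpha<0<\beta\}$ are invariant, and the two endpoints of the segment enter different ones after one step. The starting points that ever enter these quadrants form two disjoint, nonempty, relatively open sets. By connectedness, some interior point of the segment enters neither. It satisfies $\alpha_0>0$ and $\|w_{2,0}\|\le1$.

Suppose that its orbit tends to $\pm v_1=\pm(1,0)^T$. Negating the orbit if necessary, take the plus sign. For large $k$ we then have $\beta_k\ge0$ and

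$$0\le\beta_{k+1}=d_k\beta_k-c_k\alpha_k,$$

where the diagonal entry $d_k$ tends to $1+2\eta-4\eta=1-2\eta$. Thus $\limsup\beta_k^{1/k}\le1-2\eta$, and $c_k\le d_k\beta_k/\alpha_k$ gives $\limsup c_k^{1/k}\le1-2\eta$. This contradicts $c_{k+1}/c_k\to1-\eta$. A nonzero initial projection therefore does not guarantee convergence to the desired component when the stages run simultaneously.

## VIII. CONCLUSION

The convergence theorem for the GDM algorithm was derived from the single inequality (6). For $\eta\lambda_1\le0.2$, this inequality makes the ball $\|w\|_{R_x}\le\sqrt2$ invariant and the quotient $V$ nonincreasing there. When the smallest eigenvalue is simple, every starting point in the ball with a nonzero minor projection then converges to a normalized GMC.
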